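\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pd}[1]{\langle #1\rangle}
\newcommand{\al}[1]{{\small\sf #1}}
\newcommand{\algo}[2]{\begin{center}\fbox{\parbox{0.95\textwidth}{\textbf{#1}
\begin{description}#2\end{description}}}\end{center}}

\title{Adaptive Regularization with Non-Smooth Norms and Gaussian Steps:\\
Second-Order Points in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known dimension-free evaluation bound for second-order points in a general
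norm requires the most negative curvature of the Hessian in that norm, which is
hard even to approximate. It is shown that such points can nevertheless be found
in polynomial time for the $\ell_1$, $\ell_\infty$ and spectral norms. A
randomized algorithm with convex subproblems does so in
$\calO(\max[\epsilon_1^{-3/2},\epsilon_2^{-3}])$ evaluations, with no dependence
on the dimension $n$. For models of arbitrary degree, the Euclidean evaluation
bound is recovered in these norms up to a single factor $\log n$. Both results
rest on forms of Taylor's theorem for random steps that may be far longer than the
classical theorem allows. Two converses are then proved. Unless P $=$ NP, no
deterministic polynomial-time algorithm has a dimension-free evaluation bound in
the $\ell_\infty$ norm. Unless NP $\subseteq$ BPP, no randomized one has such a
bound in all polyhedral norms, if the Lipschitz constant is not supplied.
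\end{abstract}

\section{Introduction}

We study the cost of finding approximate second-order minimizers of the nonconvex
problem
\begin{equation}\label{problem}
\min_{x\in\R^n}f(x)
\end{equation}
when smoothness and optimality are measured in a general norm $\|\cdot\|$. In the
Euclidean norm, adaptive regularization with $p$ derivatives reaches a gradient of
size $\epsilon_1$ and curvature at least $-\epsilon_2$ in
\begin{equation}\label{euclid}
\calO\Big(\Delta\max\Big[L^{\frac1p}\epsilon_1^{-\frac{p+1}{p}},\,
L^{\frac{2}{p-1}}\epsilon_2^{-\frac{p+1}{p-1}}\Big]\Big)
\end{equation}
evaluations \cite{NP06,BGMST17,CGT17}, where $L$ is the Lipschitz constant of the
$p$-th derivative and $\Delta$ the initial optimality gap. The first term is
optimal even among randomized methods \cite{CDHS20}.

Gratton and Toint \cite{GT23,GT21} proved that the first-order bound holds in every
norm, smooth or not, without norm-equivalence constants (see \cite{GJT21} for
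smooth Banach spaces). For $p=2$ they also obtained the second-order bound
\cite{GT23}, with an algorithm that needs the curvature
\begin{equation}\label{lambda}
\lambda[H]=\min_{\|v\|=1}H[v]^2
\end{equation}
of each Hessian. Since this quantity may be hard to compute, they replaced it in
\cite{GT21} by the smallest eigenvalue, at the price of an additional Euclidean
Lipschitz assumption. This leaves open whether one can have the curvature
\eqref{lambda}, a dimension-free evaluation bound and tractable subproblems all at
once.

The available evidence suggests not. Under standard complexity hypotheses,
$\lambda[H]$ cannot be approximated within any constant factor in the $\ell_\infty$
norm \cite{ABHKS05} or in the $\ell_1$ norm \cite{BLN21}. Its semidefinite
relaxation can be wrong by a factor of order $\log n$ in the first case
\cite{AMMN06} and $\sqrt n$ in the second \cite{BMS24}. An approximation ratio
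enters the usual evaluation bound through its cube, so that the method of
\cite{CW04} costs a factor $\log^3n$ in $\ell_\infty$. Norm equivalence costs $n^3$
in both norms.

We show that finding a second-order point is easier than approximating the
curvature, and we delimit when this is so.
\begin{enumerate}
\item For $p=2$, a randomized algorithm attains \eqref{euclid} with absolute
constants (Theorem~\ref{complexity}). It runs in polynomial time for the $\ell_1$,
$\ell_\infty$ and spectral norms, and whenever bilinear forms can be maximized over
the unit ball within a constant factor (Corollary~\ref{main}).
\item For every $p\ge2$, the bound \eqref{euclid} holds in these three norms up to
one factor $\log n$, using only steepest-descent directions and semidefinite
programs (Theorem~\ref{complexity-p}).
\item Randomization is necessary in the first result, unless P $=$ NP
(Theorem~\ref{no-det}).
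\item So is a condition on the norm. An algorithm with the same guarantees yields a
constant-factor approximation for maximizing positive semidefinite forms over the
unit ball (Theorem~\ref{converse}). Thus polytopes given by their vertices are
tractable unit balls, while polytopes given by their facets are not.
\end{enumerate}

The idea is to leave the semidefinite relaxation unrounded and to use its solution
as the covariance of a Gaussian step. Such a step may be $\sqrt n$ times too long
for the classical Taylor bound. We prove that the Taylor error is small anyway,
because it is controlled by a norm of the covariance.

Several other ingredients are borrowed. Combining a modified Hessian with negative
curvature is classical \cite{MS79}, and alternating almost convex and negative
curvature steps appears in \cite{CDHS18}. Our termination rule for the model is
adapted from \cite{GT21}, and our count of random iterations follows \cite{CS18}.
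Randomization is also known to be necessary for dimension-free bounds in the
different setting of non-smooth objectives \cite{JKLSZ23}.

Section~\ref{taylor-s} proves the Taylor bound. Section~\ref{algo-s} analyzes the
algorithm for $p=2$, and Section~\ref{sub-s} solves its subproblems.
Section~\ref{degree-s} treats arbitrary degree, Section~\ref{limits-s} contains the
impossibility results, and Section~\ref{disc-s} concludes.

\section{Curvature tests and Taylor's theorem for Gaussian steps}\label{taylor-s}

For a $j$-linear form $S$, let $\|S\|_*$ be the maximum of $|S[v_1,\dots,v_j]|$ over
vectors with $\|v_i\|\le1$. This is the dual norm if $j=1$. Symmetric matrices are
identified with bilinear forms, $\pd{E,X}=\tr(EX)$, and
\[
\|X\|_\pi=\max\{\pd{E,X}\mid E=E^T,\ \|E\|_*\le1\}.
\]
For the $\ell_1$ norm, $\|E\|_*=\max_{ij}|E_{ij}|$ and $\|X\|_\pi=\sum_{ij}|X_{ij}|$.
Our assumptions involve only the given norm.

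\medskip\noindent\fbox{\bf AS.1} $f$ is $p$ times differentiable and, for some $L>0$,
$\|\nabla^pf(x)-\nabla^pf(y)\|_*\le L\|x-y\|$ for all $x,y\in\R^n$.

\medskip\noindent\fbox{\bf AS.2} $f\ge f_{\rm low}$ on $\R^n$. We set
$\Delta=f(x_0)-f_{\rm low}$.

\medskip\noindent
An evaluation returns $f$ and its first $p$ derivatives at one point. Let
$T_{f,p}(x,s)$ be the Taylor polynomial of degree $p$ at $x$ and let
$R(s)=f(x+s)-T_{f,p}(x,s)$. AS.1 gives the classical bounds
\begin{equation}\label{classical}
\|\nabla^jR(s)\|_*\le\frac{L}{(p+1-j)!}\|s\|^{p+1-j}\qquad(0\le j\le p).
\end{equation}

We measure curvature by the distance to the positive semidefinite cone,
\[
\mu[H]=\min\{\|E\|_*\mid H+E\succeq0\},
\]
and look for a point $x$ such that
\begin{equation}\label{goal}
\|\nabla f(x)\|_*\le\epsilon_1\quad\mbox{and}\quad\mu[\nabla^2f(x)]\le\epsilon_2.
\end{equation}
Since $\lambda[H]\ge-\mu[H]$, this implies $\lambda[\nabla^2f(x)]\ge-\epsilon_2$.

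A \emph{curvature test of factor $\kappa\ge1$} is a procedure which, given a
symmetric $H$ and $\tau>0$, returns either a \emph{correction} $E$ with
\begin{equation}\label{correction}
H+E\succeq0,\qquad\|E\|_*\le\tau,
\end{equation}
or a \emph{covariance} $X$ with
\begin{equation}\label{covariance}
X\succeq0,\qquad\|X\|_\pi\le1,\qquad\pd{H,X}\le-\tau/\kappa.
\end{equation}
Every norm has a test of factor one. Indeed, if no correction exists, separating the
ball of centre $H$ and radius $\tau$ from the semidefinite cone gives a nonzero
$X\succeq0$ with $\pd{H,X}+\tau\|X\|_\pi<0$. Note also that \eqref{covariance} implies
$\mu[H]\ge\tau/\kappa$.

To exploit a covariance, we start from two standard Gaussian facts.

\begin{lemma}\label{gauss}
Let $\xi\sim N(0,X)$ with $\|X\|_\pi\le1$, and let $\phi$ be smooth, with
$\nabla^2\phi$ of at most exponential growth. Then, for $t\ge0$,
\begin{align}
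\Ex\phi(t\xi)&=\phi(0)+\int_0^tu\,\pd{\Ex\nabla^2\phi(u\xi),X}\,du,\label{heat}\\
{\rm Var}\,\phi(t\xi)&\le t^2\max_{\|v\|\le1}\Ex\big(\nabla\phi(t\xi)[v]\big)^2.
\label{poincare}
\end{align}
\end{lemma}

\begin{proof}
Gaussian integration by parts gives
$\frac{d}{du}\Ex\phi(u\xi)=u\pd{\Ex\nabla^2\phi(u\xi),X}$. The Gaussian Poincar\'e
inequality bounds the variance by $t^2\pd{G,X}\le t^2\|G\|_*$, where
$G=\Ex\,\nabla\phi(t\xi)\nabla\phi(t\xi)^T$. As $G\succeq0$, we have
$\|G\|_*=\max_{\|v\|\le1}G[v]^2$.
\end{proof}

Iterating a Poincar\'e inequality reduces a second moment to the means of successive
derivatives, as in \cite{AW15}. The difficulty here is the mean of $\nabla^pR$. This
function is merely Lipschitz, and the mean of a Lipschitz function vanishing at zero
can be as large as $\Ex\|\xi\|$. We use the fact that it is also a derivative.

\begin{theorem}\label{taylor}
Suppose that AS.1 holds for some $p\ge1$, and let $\xi\sim N(0,X)$ with
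$\|X\|_\pi\le1$. Then, for all $x\in\R^n$ and $t>0$,
\[
\Ex\,\big|f(x+t\xi)-T_{f,p}(x,t\xi)\big|^2\le\big(2Lt^{p+1}\big)^2.
\]
\end{theorem}

\begin{proof}
By mollification and Fatou's lemma, we may assume that $f$ is smooth and
$\|\nabla^{p+1}f\|_*\le L$. Define
\[
a_j(t)=\|\Ex\nabla^jR(t\xi)\|_*,\qquad
b_j(t)=\max_{\|v_i\|\le1}\Ex\big(\nabla^jR(t\xi)[v_1,\dots,v_j]\big)^2.
\]
Then $a_{p+1}\le L$ and $b_{p+1}\le L^2$. Since $\nabla^jR(0)=0$ for $j\le p$,
Lemma~\ref{gauss} gives
\begin{equation}\label{recur}
a_j(t)\le\int_0^tu\,a_{j+2}(u)\,du\quad(j\le p-1),\qquad
b_j\le a_j^2+t^2b_{j+1}\quad(j\le p).
\end{equation}
To bound $a_p$, fix $v_1,\dots,v_p$ in the unit ball and $h>0$, and let
\begin{equation}\label{phi}
\begin{split}
\phi(s)&=\frac1{2h}\int_{-h}^h\nabla^pR(s+uv_p)[v_1,\dots,v_p]\,du\\
&=\frac1{2h}\big(\nabla^{p-1}R(s+hv_p)-\nabla^{p-1}R(s-hv_p)\big)[v_1,\dots,v_{p-1}].
\end{split}
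\end{equation}
The first expression gives the first two of the bounds
\begin{equation}\label{phi-bounds}
\big|\phi(s)-\nabla^pR(s)[v_1,\dots,v_p]\big|\le\tfrac12Lh,\qquad
\|\nabla\phi(s)\|_*\le L,\qquad\|\nabla^2\phi(s)\|_*\le L/h,
\end{equation}
and the second gives the third. Hence $|\phi(0)|\le Lh/2$ and, by \eqref{heat},
$|\Ex\phi(t\xi)-\phi(0)|\le Lt^2/(2h)$. Thus $a_p(t)\le Lh+Lt^2/(2h)$, which equals
$\sqrt2Lt$ for $h=t/\sqrt2$.

It now follows from \eqref{recur} that $a_{p+1-i}(t)\le c_iLt^i$, where $c_0=1$,
$c_1=\sqrt2$ and $c_i=c_{i-2}/i\le c_{i-2}/2$. Therefore
\[
b_0(t)\le L^2t^{2p+2}\sum_{i=0}^{p+1}c_i^2\le\tfrac43(1+2)L^2t^{2p+2}.\qedhere
\]
\end{proof}

In the $\ell_1$ norm, $X=I/n$ has $\|X\|_\pi=1$ while $\Ex\|\xi\|=\sqrt{2n/\pi}$. The
theorem then improves on \eqref{classical} by a factor of order $n^{(p+1)/2}$.

\section{A second-order algorithm with convex subproblems}\label{algo-s}

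In this section $p=2$, $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. Either outcome of
the curvature test provides a step. A covariance is sampled, while a correction $E_k$
at level $\tau_k$ defines the convex model
\begin{equation}\label{model}
m_k(s)=f(x_k)+g_k^Ts+\tfrac12(H_k+E_k)[s]^2+\tfrac12\tau_k\|s\|^2
+\tfrac16\sigma_k\|s\|^3.
\end{equation}

\algo{Algorithm 3.1: Adaptive Regularization with Gaussian Steps (\al{AR2GS})}{
\item[Step 0: Initialization.] A point $x_0$, accuracies $\epsilon_1,\epsilon_2>0$, a
parameter $\sigma_0>0$ and a curvature test of factor $\kappa$ are given. Set
$\eta=1/\max[324,4\kappa^3]$ and $k=0$.
\item[Step 1: Curvature test.] Set $\tau_k=\epsilon_2$ if $\|g_k\|_*\le\epsilon_1$, and
$\tau_k=\sqrt{\sigma_k\epsilon_1}$ otherwise. Apply the test to $(H_k,\tau_k)$. If it
returns a correction and $\|g_k\|_*\le\epsilon_1$, terminate with $x_k$.
\item[Step 2: Step calculation.] Given a correction $E_k$, compute a \emph{convex
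step} $s_k$ with $m_k(s_k)\le m_k(0)$ and
\begin{equation}\label{term-model}
\|g_k+(H_k+E_k)s_k\|_*\le\tau_k\|s_k\|+\tfrac12\sigma_k\|s_k\|^2+\tfrac14\epsilon_1.
\end{equation}
Given a covariance $X_k$, set $t_k=\tau_k/(\kappa\sigma_k)$ and draw a \emph{Gaussian
step} $s_k\sim N(0,t_k^2X_k)$, repeating the draw until
\begin{equation}\label{draw}
T_{f,2}(x_k,s_k)\le f(x_k)-\tfrac12\sigma_kt_k^3.
\end{equation}
\item[Step 3: Acceptance.] Evaluate at $x_k+s_k$. The iteration is successful if
\begin{equation}\label{accept}
f(x_k)-f(x_k+s_k)\ge\eta\,\tau_k^3/\sigma_k^2,
\end{equation}
or if $s_k$ is a convex step with $f(x_k+s_k)\le f(x_k)$ and
$\|\nabla f(x_k+s_k)\|_*\le\epsilon_1$.
\item[Step 4: Update.] If successful, set $x_{k+1}=x_k+s_k$ and
$\sigma_{k+1}=\max[\sigma_0,\sigma_k/2]$. Otherwise set $x_{k+1}=x_k$ and
$\sigma_{k+1}=2\sigma_k$. Increase $k$ by one and return to Step~1.}

The algorithm does not use $L$, and any point it returns satisfies \eqref{goal}.
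Convex steps exist by Lemma~\ref{convex-step} below. The repeated draws need no
evaluation, and a fourth-moment argument as in \cite{HLNZ08} shows that they are few.

\begin{lemma}\label{sampling}
Each draw satisfies \eqref{draw} with probability at least $1/120$.
\end{lemma}

\begin{proof}
Write $s_k=t_k\xi$ and $Z=H_k[\xi]^2-\pd{H_k,X_k}$. Then
$Z=\sum_i\alpha_i(\gamma_i^2-1)$ for independent standard normal $\gamma_i$ and reals
$\alpha_i$, not all zero. So $\Ex Z^2=2\sum\alpha_i^2$ and
$\Ex Z^4=12(\sum\alpha_i^2)^2+48\sum\alpha_i^4\le15(\Ex Z^2)^2$. H\"older's inequality
and $\Ex Z=0$ give
\[
\tfrac1{15}\Ex Z^2\le(\Ex|Z|)^2=4\big(\Ex\max[0,-Z]\big)^2\le4\,\Ex Z^2\;\Pb(Z\le0).
\]
As $Z$ is even in $\xi$, we have both $Z\le0$ and $g_k^T\xi\le0$ with probability at
least $1/120$. The Taylor polynomial then decreases by at least
$t_k^2\tau_k/(2\kappa)=\sigma_kt_k^3/2$.
\end{proof}

\begin{lemma}\label{success}
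Suppose that AS.1 holds and $\sigma_k\ge360L$. Conditionally on the past, iteration
$k$ is unsuccessful with probability at most $1/16$.
\end{lemma}

\begin{proof}
For a convex step, \eqref{classical}, \eqref{correction}, \eqref{term-model} and
$L\le\sigma_k/2$ give
\begin{align*}
f(x_k+s_k)&\le m_k(s_k)-\tfrac16(\sigma_k-L)\|s_k\|^3
\le f(x_k)-\tfrac1{12}\sigma_k\|s_k\|^3,\\
\|\nabla f(x_k+s_k)\|_*&\le2\tau_k\|s_k\|+\tfrac34\sigma_k\|s_k\|^2+\tfrac14\epsilon_1.
\end{align*}
Here $\tau_k^2=\sigma_k\epsilon_1$. If $\|s_k\|\le\tau_k/(3\sigma_k)$, the second bound is
at most $\epsilon_1$. Otherwise the first implies \eqref{accept}. The iteration is
successful in both cases.

For a Gaussian step, \eqref{draw} implies \eqref{accept} unless
$R(s_k)>\sigma_kt_k^3/4$. By Theorem~\ref{taylor} and Markov's inequality, a single
draw has this property with probability at most $64L^2/\sigma_k^2$. Conditioning on
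\eqref{draw} multiplies this by at most $120$, and $120\cdot64/360^2<1/16$.
\end{proof}

\begin{theorem}\label{complexity}
Suppose that AS.1--AS.2 hold for $p=2$ in an arbitrary norm. Let
$\bar\sigma=\max[\sigma_0,720L]$ and
\[
D=\frac{\Delta}{\eta}\max\Big[\bar\sigma^{1/2}\epsilon_1^{-3/2},\,
\bar\sigma^2\epsilon_2^{-3}\Big].
\]
For every integer $N\ge11D+3\log_2(\bar\sigma/\sigma_0)+6$, the \al{AR2GS} algorithm
returns a point satisfying \eqref{goal} within $N$ evaluations with probability at
least $1-e^{-N/40}$.
\end{theorem}

\begin{proof}
Let $j\ge0$ be the least integer such that $\sigma_*=2^j\sigma_0\ge360L$. Then
$\sigma_*\le\bar\sigma$. Let $B$ count the unsuccessful iterations $k<N$ with
$\sigma_k\ge\sigma_*$, and suppose that $N$ iterations are completed.

At most $B$ of them are successful with $\sigma_k>\sigma_*$, since each of these
undoes a doubling counted by $B$. By AS.2, at most $D$ satisfy \eqref{accept} with
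$\sigma_k\le\sigma_*$. So at most $D+B$ satisfy \eqref{accept}. Any other successful
iteration leads to a point with $\|g\|_*\le\epsilon_1$, from which only Gaussian steps
are tried, so that the next success satisfies \eqref{accept}. The number of successes
is therefore $S\le2(D+B)+1$. Finally, Step~4 allows at most $j+S$ unsuccessful
iterations with $\sigma_k<\sigma_*$. Hence
\[
N\le2S+j+B\le4D+5B+j+2,
\]
and the choice of $N$ forces $B\ge N/8$. Lemma~\ref{success} gives
$\Ex\,2^B\le(17/16)^N$, so this event has probability at most
$(17/16)^N2^{-N/8}\le e^{-N/40}$.
\end{proof}

\section{Solving the subproblems in polynomial time}\label{sub-s}

We now consider a family of norms whose values and subgradients are computable in
polynomial time. We assume that $c\|s\|_2^2\le\|s\|^2\le\|s\|_2^2/c$ for a known $c>0$
with $\log(1/c)$ polynomially bounded. For the $\ell_1$, $\ell_\infty$ and spectral
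norms we take $c=1/n$. We count arithmetic operations and normal draws. A count is
polynomial if it is so in the size of the description of the norm and in the
logarithms of the magnitudes of the data and tolerances. Convex programs are solved
to a given accuracy by the ellipsoid method \cite{GLS88}.

\begin{lemma}\label{convex-step}
A convex step exists and can be computed in polynomial time.
\end{lemma}

\begin{proof}
We drop the index $k$ and set $P=H+E$ and $\rho(t)=\tau t^2/2+\sigma t^3/6$. A minimizer
$s_*$ of $m$ satisfies $g+Ps_*=-\rho'(\|s_*\|)v$ for some $v$ with $\|v\|_*\le1$ and
$v^Ts_*=\|s_*\|$. It therefore satisfies \eqref{term-model} with $\epsilon_1/4$ to
spare. Since $v^Ts\le\|s\|$ and $\rho''\ge\tau$, we also have
\[
m(s)-m(s_*)\ge\tfrac12P[s-s_*]^2+\tfrac12\tau\big(\|s\|-\|s_*\|\big)^2.
\]
Suppose that $m(s)\le\min[m(0),m(s_*)+\zeta]$. Then
$\|P(s-s_*)\|_*\le\sqrt{2\zeta\|P\|_*}$. Moreover $\|s\|$ and $\|s_*\|$ differ by at most
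$\sqrt{2\zeta/\tau}$, and both are at most $2\|g\|_*/\tau$. So \eqref{term-model} holds
for an accuracy $\zeta$ with $\log(1/\zeta)$ polynomial.
\end{proof}

The curvature tests all come from one primal-dual pair.

\begin{lemma}\label{saddle}
Let $\calE$ be a convex set of symmetric matrices which contains $cI$, is defined by
polynomially many linear and semidefinite constraints, and lies in a ball whose
radius has polynomial logarithm. Let $\chi(X)=\max_{E\in\calE}\pd{E,X}$. In polynomial
time one can find either $E\in\tau\calE$ with $H+E\succeq0$, or $X\succeq0$ with
$\chi(X)\le1$ and $\pd{H,X}=-\tau/2$.
\end{lemma}

\begin{proof}
By the minimax theorem,
\[
\max_{E\in\calE}\lambda_{\min}\big[H+\tfrac12\tau E\big]
=\min_{X\succeq0,\ \tr X=1}\big[\pd{H,X}+\tfrac12\tau\chi(X)\big].
\]
Compute a feasible pair $(E,X)$ with gap at most $c\tau/2$. If the value of $E$ is at
least $-c\tau/2$, return $\tau(E+cI)/2$. Otherwise $\pd{H,X}\le-\tau\chi(X)/2<0$, and a
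positive multiple of $X$ has the required properties.
\end{proof}

We use two forms of Grothendieck's inequality. For the $\ell_\infty$ norm and
$X\succeq0$, the classical one \cite{AN06} states that
\begin{equation}\label{groth}
\|X\|_\pi\le K_G\max_iX_{ii},\qquad K_G<1.8.
\end{equation}
When $\R^n$ is a space of matrices with the spectral norm and
$X=\sum_i{\rm vec}(S_i){\rm vec}(S_i)^T$, the inequality of Pisier and Haagerup gives
\begin{equation}\label{ncgroth}
\|X\|_\pi\le4\max\Big[\big\|\textstyle\sum_iS_iS_i^T\big\|,\,
\big\|\sum_iS_i^TS_i\big\|\Big].
\end{equation}
This is \cite[(18)]{NRV14}, where the constant is $2$ for square complex matrices.
Splitting into real and imaginary parts costs a factor $2$, and rectangular matrices
are padded with zeros.

\begin{theorem}\label{tests}
A polynomial-time curvature test exists
\begin{enumerate}
\item[(i)] with $\kappa=2$, if the unit ball is a polytope with given vertices
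$\pm a_1,\dots,\pm a_\nu$, as for $\ell_1$;
\item[(ii)] with $\kappa=4$, for the $\ell_\infty$ norm;
\item[(iii)] with $\kappa=8$, for the spectral norm;
\item[(iv)] with $\kappa=4\kappa_0$, if a polynomial-time procedure finds, for each
symmetric $E$, unit vectors $u,v$ with $E[u,v]\ge\|E\|_*/\kappa_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Lemma~\ref{saddle} to the unit ball
$\calE=\{E\mid\max_{ij}|E[a_i,a_j]|\le1\}$ of $\|\cdot\|_*$.

For (ii), let $\calE$ consist of the nonnegative diagonal matrices of trace at most
one. For (iii), let it consist of the quadratic forms
$S\mapsto\tr(ASS^T)+\tr(BS^TS)$ with $A,B\succeq0$ and $\tr A+\tr B\le1$. In both cases
$\calE$ lies in the unit ball of $\|\cdot\|_*$, and $\chi(X)$ is the maximum appearing
in \eqref{groth} or \eqref{ncgroth}. It suffices to divide the matrix $X$ of
Lemma~\ref{saddle} by $2$ or by $4$, respectively.

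For (iv), set $\tau'=\tau/\kappa_0$ and run the ellipsoid method on symmetric
matrices, starting from a ball containing the box $|E_{ij}|\le\tau'\|e_i\|\|e_j\|$. If
the current centre $E$ lies outside the box or $H+E\not\succeq0$, cut as usual.
Otherwise call the procedure. If $E[u,v]\le\tau'$, then $E$ is a correction. If not,
cut with the constraint $E[u,v]\le\tau'$.

Let $\tau'\calE$ be the polytope defined by the box and the cuts of the last kind, so
that $\calE$ contains the unit ball of $\|\cdot\|_*$. If some $E_0\in\frac12\tau'\calE$
satisfies $H+E_0\succeq0$, the ellipsoid contains every $E_0+Z$ with
$0\preceq Z\preceq\frac12c\tau'I$, and hence a Frobenius ball of radius $c\tau'/4$. After
polynomially many cuts its volume is too small for this. Lemma~\ref{saddle}, applied
at level $\tau'/2$, must then return $X$ with $\|X\|_\pi\le\chi(X)\le1$ and
$\pd{H,X}=-\tau'/4$.
\end{proof}

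Together with Lemmas~\ref{sampling} and \ref{convex-step} and
Theorem~\ref{complexity}, this proves our first main result.

\begin{corollary}\label{main}
Suppose that AS.1--AS.2 hold for $p=2$ in one of the norms of Theorem~\ref{tests},
and that $\sigma_0\le L$. Each iteration of \al{AR2GS} takes expected polynomial time,
and a point satisfying \eqref{goal} is found in an expected number of evaluations
\[
\calO\Big(1+\log(L/\sigma_0)+\Delta\max\big[L^{1/2}\epsilon_1^{-3/2},\,
L^2\epsilon_2^{-3}\big]\Big).
\]
The constant is absolute in cases (i)--(iii) and depends only on $\kappa_0$ in case (iv).
\end{corollary}

There is no conflict with the hardness of \eqref{lambda}. When the relaxation
overestimates the negative curvature, the algorithm may leave a point that was
already acceptable. Theorem~\ref{taylor} shows that it then gains as much decrease,
up to a constant, as if the estimate had been right.

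\section{Models of arbitrary degree}\label{degree-s}

A new difficulty appears for $p\ge4$. In the $\ell_1$ norm, the nonnegative quartic
$T(s)=\frac1n\sum_i(ns_i^2-1)^2$ has $T(0)=1$, yet $\lambda[\nabla^2T(s)]\ge-1$ requires
$\|s\|\ge\sqrt n/2$. All second-order points of the model may thus be too far away
for \eqref{classical} to be useful. We reach them by a random walk on the model,
whose increments depend on the past.

We consider the norms (i)--(iii) of Theorem~\ref{tests}, with $\nu=n$ in the last
two cases. Let $p\ge2$ and let $q$ be the least even integer with $2^q\ge(2\nu)^p$. We
assume in this section that $L$ is known, and set
\begin{equation}\label{radius}
\theta=150\kappa,\qquad
r=\min\bigg[\Big(\frac{\epsilon_1}{200\kappa^2L}\Big)^{\frac1p},
\Big(\frac{\epsilon_2}{200\kappa^2L}\Big)^{\frac1{p-1}}\bigg].
\end{equation}

\algo{Algorithm 5.1: Gaussian Walk on the Taylor Model (\al{GW$p$})}{
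\item[Step 0: Initialization.] A point $x_0$ is given. Set $k=0$.
\item[Step 1: Model.] Set $T(z)=T_{f,p}(x_k,rz)/(Lr^{p+1})$,
$M=\max_{2\le j\le p}\|\nabla^jT(0)\|_*$, and $z_0=0$. Choose a positive integer
$J\ge q\,p!\,n^pM$ and set $h=1/(8J)$.
\item[Step 2: Walk.] For $i=0,\dots,J-1$, proceed as follows. If
$\|\nabla T(z_i)\|_*>\theta$, set $z_{i+1}=z_i+hd_i$, where $\|d_i\|=1$ and
$\nabla T(z_i)[d_i]\le-\theta$. Otherwise apply the test to $(\nabla^2T(z_i),\theta)$.
Given a covariance $X_i$, draw $z_{i+1}\sim N(z_i,(h/q)X_i)$. Given a correction,
\emph{stop} the walk and set $z_{i+1}=\dots=z_J=z_i$.
\item[Step 3: Acceptance.] Evaluate at $y=x_k+rz_J$, and let $x_{k+1}$ be whichever of
$x_k$ and $y$ has the lower value of $f$.
\item[Step 4: Termination.] If $\|\nabla f(y)\|_*\le\epsilon_1$ and the test returns a
correction for $(\nabla^2f(y),\epsilon_2)$, terminate with $y$. Otherwise increase $k$
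by one and return to Step~1.}

Any upper bound on $M$ may be used. For fixed $p$, the work per evaluation is
polynomial in $n$, $\nu$ and $M$. Like the bound for the subproblem solver of
\cite{GT21}, it depends on the size of the derivatives, not only on its logarithm.

Write $F(z)=f(x_k+rz)/(Lr^{p+1})$, which satisfies AS.1 with constant one, and let now
$R=F-T$. We control $R$ along the walk by a potential function. For the $\ell_1$ norm
this potential cannot be a smoothed norm of $z$, since $\|z_i\|$ does become large. We
build it from the unknown remainder itself.

\begin{lemma}\label{potential}
If $F$ is smooth, there is a smooth function $U>0$ such that $U(0)\le2^q$ and, on $\R^n$,
\[
\|\nabla U\|_*\le4qU,\qquad\|\nabla^2U\|_*\le16q^2U,\qquad
\|\nabla^jR\|_*\le2U^{1/q}\quad(j=1,2).
\]
\end{lemma}

\begin{proof}
Consider case (i). Let $\Phi$ be the family consisting of the constant $1$, the
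functions $\nabla^jR(\cdot)[a_{i_1},\dots,a_{i_j}]$ for $1\le j\le p-1$, and the
functions \eqref{phi} with unit difference step and
$v_1,\dots,v_p\in\{a_1,\dots,a_\nu\}$. Then $|\Phi|\le(2\nu)^p\le2^q$. Set
$U=\sum_{\phi\in\Phi}\phi^q\ge1$. As $|\phi(0)|\le1$ for all $\phi$, we have $U(0)\le2^q$.

A multilinear form attains its norm at vertices. With \eqref{phi-bounds}, this gives
$\|\nabla^jR\|_*\le2U^{1/q}$ for $1\le j\le p+1$, and then
$\|\nabla\phi\|_*,\|\nabla^2\phi\|_*\le2U^{1/q}$ for every $\phi\in\Phi$. H\"older's
inequality gives $\sum_\phi|\phi|^{q-l}\le2^lU^{1-l/q}$ for $l=1,2$. Hence
\[
\|\nabla U\|_*\le4qU,\qquad\|\nabla^2U\|_*\le16q(q-1)U+4qU\le16q^2U.
\]

In cases (ii) and (iii), let $U(z)=\tr\exp(q\hat z)$, where $\hat z={\rm diag}(z,-z)$ or
$\hat z=\left(\begin{smallmatrix}0&z\\z^T&0\end{smallmatrix}\right)$, respectively. Then
$U(0)\le2n\le2^q$, and \eqref{classical} gives
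$\|\nabla^jR(z)\|_*\le e^{\|z\|}\le U(z)^{1/q}$. Finally,
\[
\nabla U(z)[v]=q\,\tr(e^{q\hat z}\hat v),\qquad
\nabla^2U(z)[v,w]=q^2\int_0^1\tr\big(e^{uq\hat z}\hat v\,e^{(1-u)q\hat z}\hat w\big)\,du.
\]
By H\"older's inequality for Schatten norms, these forms have norms at most $qU$ and
$q^2U$.
\end{proof}

Give increment $i$ the weight $w_i=h$ if it follows $d_i$, $w_i=h/(2q)$ if it is
Gaussian, and $w_i=0$ once the walk has stopped. Let $W=\sum_iw_i$. Expectations in the
next two lemmas are conditional on $x_k$.

\begin{lemma}\label{walk-R}
We have $\Ex R(z_J)\le22\,\Ex W+2/q$. With probability at least $3/4$, both
$\|\nabla R(z_J)\|_*$ and $\|\nabla^2R(z_J)\|_*$ are at most $22$.
\end{lemma}

\begin{proof}
Suppose first that $F$ is smooth. Lemma~\ref{potential} gives
$U(z_i+ud_i)\le e^{4qh}U(z_i)$ for $0\le u\le h$. For $\xi\sim N(0,X_i)$ and $u^2\le h/q$,
\eqref{heat} and Gronwall's inequality give
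$\Ex_\xi U(z_i+u\xi)\le e^{8q^2u^2}U(z_i)\le e^{8qh}U(z_i)$. Hence
\begin{equation}\label{EU}
\Ex U(z_i)\le2^qe^{8qhi}\le(2e)^q\qquad(0\le i\le J).
\end{equation}
Thus $U(z_J)^{1/q}>11$ has probability at most $(2e/11)^q\le2^{-q}\le1/4$, which proves
the second claim.

Next, $U^{1/q}\le11(1+11^{-q}U)$. Integrating $\nabla R$ along $d_i$, or applying
\eqref{heat} to a Gaussian increment, we find that the conditional mean of
$R(z_{i+1})-R(z_i)$ is at most
\[
22\,w_i\big(1+11^{-q}e^{8qh}U(z_i)\big).
\]
Summing over $i<J$, and using $w_i\le h$ and \eqref{EU} in the second term, gives
$\Ex R(z_J)\le22\,\Ex W+22Jh\,2^{-q}\le22\,\Ex W+2/q$.

For general $F$, keep the walk fixed and apply the above to the Taylor remainders of
mollifications of $F$. Both claims pass to the limit, by \eqref{classical}, dominated
convergence and Fatou's lemma.
\end{proof}

\begin{lemma}\label{walk-T}
We have $\Ex T(z_J)\le T(0)-150\,\Ex W+1/q$.
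\end{lemma}

\begin{proof}
For a Gaussian increment with $t^2=h/q$, iterating \eqref{heat} shows that the
conditional mean of $T(z_{i+1})-T(z_i)$ is at most
\[
\tfrac12t^2\pd{\nabla^2T(z_i),X_i}
+\sum_{l\ge2}\frac{t^{2l}}{2^l\,l!}\|\nabla^{2l}T(z_i)\|_*.
\]
For an increment along $d_i$, the change is at most
$-\theta h+\sum_{j\ge2}h^j\|\nabla^jT(z_i)\|_*/j!$. Since
$\|\nabla^jT(z)\|_*\le M(1+\|z\|)^p$ for $j\ge2$, both are at most
$-150w_i+h^2M(1+\|z_i\|)^p$.

By Auerbach's lemma, $\|z\|\le\sum_{l=1}^n|u_l^Tz|$ for some vectors with $\|u_l\|_*=1$.
As $u_l^TX_iu_l\le1$, we have $\Ex\exp(\pm u_l^Tz_i)\le e^{hi}\le e^{1/8}$. Therefore
\[
\Ex(1+\|z_i\|)^p\le n^{p-1}\sum_lp!\;\Ex\,e^{1+|u_l^Tz_i|}\le7\,p!\,n^p.
\]
The error terms thus sum to at most $7Jh^2\,p!\,n^pM\le1/q$.
\end{proof}

\begin{theorem}\label{complexity-p}
Suppose that AS.1--AS.2 hold for some $p\ge2$ in one of the norms (i)--(iii). The
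\al{GW$p$} algorithm returns a point satisfying \eqref{goal} in an expected number of
evaluations at most
\[
5+\frac{q\Delta}{Lr^{p+1}}\le5+C_p\log(2\nu)\,\Delta
\max\Big[L^{\frac1p}\epsilon_1^{-\frac{p+1}{p}},\,
L^{\frac2{p-1}}\epsilon_2^{-\frac{p+1}{p-1}}\Big],
\]
where $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}
Suppose that, given $x_k$, the walk stops with probability at least $1/2$. By
Lemma~\ref{walk-R}, with probability at least $1/4$ both $\|\nabla F(z_J)\|_*$ and
$\mu[\nabla^2F(z_J)]$ are at most $\theta+22<200\kappa$. By \eqref{radius}, we then have
$\|\nabla f(y)\|_*\le\epsilon_1$ and $\mu[\nabla^2f(y)]<\epsilon_2/\kappa$. The test in
Step~4 cannot return a covariance, and the algorithm terminates. The expected number
of iterations of this kind is therefore at most $4$.

At any other iteration, $W\ge Jh/(2q)=1/(16q)$ with probability at least $1/2$.
Lemmas~\ref{walk-R} and \ref{walk-T} then give
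\[
\Ex[F(0)-F(z_J)]\ge128\,\Ex W-3/q\ge1/q.
\]
So $f(x_k)-f(x_{k+1})$ has conditional mean at least $Lr^{p+1}/q$. By AS.2, the expected
number of these iterations is at most $q\Delta/(Lr^{p+1})$. One more evaluation is
made at $x_0$.
\end{proof}

\section{Two impossibility results}\label{limits-s}

We return to $p=2$ and take $x_0=0$. Polynomial time now refers to Turing machines. The
functions used in our reductions can be evaluated exactly, in polynomial time, at
rational points. For a set $I$ of indices, write $|x|_I^2=|I|^{-1}\sum_{i\in I}x_i^2$.
Our source of hardness is a simple variant of the encoding of label cover by a
subspace in \cite{GRSW16}.

\begin{lemma}\label{hard}
For every $\delta>0$, given $I$ and a rational subspace $V\subseteq\R^n$, it is NP-hard
to distinguish between the cases
\[
\mbox{\rm(Y)}\ \ V\cap\{-1,1\}^n\ne\emptyset,\qquad\qquad
\mbox{\rm(N)}\ \ |x|_I\le\delta\|x\|_\infty\ \mbox{ for all }x\in V.
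\]
\end{lemma}

\begin{proof}
A label cover instance is a bipartite graph, regular on the left, with a map
$\pi_{uv}$ of $\{1,\dots,d\}$ into itself for each edge from a left vertex $u$ to a
right vertex $v$. A labelling satisfies the edge if $\pi_{uv}$ sends the label of $v$
to that of $u$. For a suitable $d=d(\delta)$, it is NP-hard to decide whether all edges
can be satisfied, or at most a fraction $\delta^2$ of them \cite{Raz98}.

Index coordinates by pairs $(w,z)$, with $w$ a vertex and $z\in\{-1,1\}^d$, and let $I$
be the set of pairs with $w$ on the left. Let $V$ consist of the vectors
$x(w,z)=\beta_w^Tz$, where the $\beta_w\in\R^d$ satisfy
$\beta_u(i)=\sum_{j:\pi_{uv}(j)=i}\beta_v(j)$ for every edge and every $i$. A labelling
satisfying all edges gives (Y), on taking for $\beta_w$ the coordinate vector of the
label of $w$.

Conversely, let $x\in V$ with $\|x\|_\infty=\max_w\|\beta_w\|_1\le1$. Label the vertices
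independently, giving $w$ the label $j$ with probability at least $|\beta_w(j)|$. An edge
is satisfied with probability at least
$\sum_i|\beta_u(i)|\sum_{j:\pi_{uv}(j)=i}|\beta_v(j)|\ge\|\beta_u\|_2^2$. The average of
this bound over the edges is $|x|_I^2$, so the second alternative implies (N).
\end{proof}

\subsection{Randomization is necessary}

Against a deterministic algorithm, a resisting oracle can make a smooth function
behave like the $\ell_\infty$ norm at all the points examined. The construction uses
smoothed maxima of shifted linear functions, in the spirit of \cite{GN15}.

\begin{theorem}\label{no-det}
Consider the $\ell_\infty$ norm and the functions satisfying AS.1--AS.2 with $p=2$,
$L=85$ and $\Delta\le1$, in all dimensions. Let $N$ be any integer.
\begin{enumerate}
\item[(i)] No deterministic algorithm, whatever its running time, finds a point with
$\|\nabla f\|_1\le\frac12$ and $\mu[\nabla^2f]\le\frac12$ within $N$ evaluations for all
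these functions.
\item[(ii)] Unless {\rm P $=$ NP}, no deterministic polynomial-time algorithm finds a
point with $\|\nabla f\|_1\le\frac12$ and $\lambda[\nabla^2f]\ge-\frac12$ within $N$
evaluations for all these functions.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The oracle.} Let $y_1,\dots,y_N$ be the points evaluated and $y=y_{N+1}$ the
output. When $y_i$ is produced, choose a signed coordinate vector $u_i$ with
$u_i^Ty_i=\|y_i\|_\infty$. Let $\varphi$ be the convex $C^3$ function which vanishes for
$t\le-1$ and has $\varphi''(t)=\frac{15}{16}\max[0,1-t^2]^2$. Then $0\le\varphi'\le1$ and
$\varphi(t)\ge\max[0,t]$. For an integer $\omega\ge1$, define $b_0=0$ and
\[
b_i(x)=b_{i-1}(x)+\omega\,\varphi\Big(\frac{u_i^Tx-2i\omega-b_{i-1}(x)}{\omega}\Big).
\]
Each $b_i$ is convex, and $b_i(x)\ge\max[b_{i-1}(x),u_i^Tx-2i\omega]$. At $x=y_j$ with
$j<i$, we have $b_{i-1}(y_j)\ge\|y_j\|_\infty-2j\omega$, so the argument of $\varphi$ is at
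most $-2$. The same is true at $x=0$. Hence $b=b_{N+1}$ vanishes at $0$ and coincides
with $b_j$ near $y_j$, so that the $j$-th evaluation of $b$ can be answered using $b_j$.

Moreover $b(x)=\omega S(u_1^Tx/\omega,\dots,u_{N+1}^Tx/\omega)$, where $S$ depends only on
$N$ and has bounded derivatives of orders one to three. We may thus fix $\omega$,
depending only on $N$, such that $\|\nabla^2b\|_*\le\frac14$ and $\|\nabla^3b\|_*\le1$.

Set $K=2(N+1)\omega+1$ and $\delta=1/(40K)$. Given $V$ and $I$, let $Q$ be the orthogonal
projector onto $V^\perp$, let $\psi(a)=\frac14\max[0,1-a]^4$, and define
\[
f(x)=\psi(|x|_I^2)+800K\|Qx\|_2^2+b(x).
\]
Then $f\ge0$ and $f(0)=\frac14$. Since $|\cdot|_I\le\|\cdot\|_\infty$, the third derivative
of the first term has norm at most $8\max_{[0,1]}|\psi'''|+12\max_{[0,1]}|\psi''|=84$. So
$f$ belongs to the class.

\emph{Two estimates.} Suppose that $\|\nabla f(y)\|_1\le\frac12$. By convexity,
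$\nabla b(y)[y]\ge b(y)\ge\|y\|_\infty-K+1$. As $2a\psi'(a)\ge-1$, we obtain
\[
\tfrac12\|y\|_\infty\ge\nabla f(y)[y]\ge1600K\|Qy\|_2^2+\|y\|_\infty-K.
\]
Hence $\|y\|_\infty\le2K$ and $\|Qy\|_2\le\frac1{40}$. In case (N), it follows that
\begin{equation}\label{small}
|y|_I\le\delta\|y-Qy\|_\infty+\|Qy\|_2\le\tfrac1{10}.
\end{equation}
On the other hand, whenever $a=|y|_I^2\le\frac1{100}$, every $v\in V$ satisfies
\begin{equation}\label{negative}
\nabla^2(f-b)(y)[v]^2\le\big(2\psi'(a)+4a\psi''(a)\big)|v|_I^2\le-1.8\,|v|_I^2.
\end{equation}

\emph{Proof of (ii).} In case (Y), $|y|_I\le\frac1{10}$ would give
$\lambda[\nabla^2f(y)]\le-1.8+\frac14$ by \eqref{negative}. A correct output therefore has
$|y|_I>\frac1{10}$ in case (Y), and satisfies \eqref{small} in case (N). Simulating the
algorithm decides the problem of Lemma~\ref{hard} in polynomial time.

\emph{Proof of (i).} Let $d\ge4/\delta^2$. Choose Euclidean unit vectors
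$\zeta_1,\dots,\zeta_n\in\R^d$, the first $d$ being the coordinate vectors, such that
$\max_i\zeta_i^Tz\ge\frac12\|z\|_2$ for all $z$. Then $V=\{(\zeta_i^Tz)_i\mid z\in\R^d\}$ and
$I=\{1,\dots,d\}$ satisfy (N), so a correct output satisfies \eqref{small} and
\eqref{negative}. The Gram matrix $X$ of the $\zeta_i$ has range $V$ and unit diagonal.
Thus $\pd{\nabla^2(f-b)(y),X}\le-1.8$, while $\|X\|_\pi\le1.8$ by \eqref{groth}. If
$\nabla^2f(y)+E\succeq0$, pairing with $X$ gives $\frac14+\|E\|_*\ge1$. So
$\mu[\nabla^2f(y)]\ge\frac34$, a contradiction.
\end{proof}

\subsection{A condition on the norm is necessary}

We finally give a partial converse to Theorem~\ref{tests}(iv). It concerns algorithms
which, like \al{AR2GS} and other adaptive methods, are not told $L$ or $\Delta$.

\begin{theorem}\label{converse}
Suppose that, for a family of norms, a randomized algorithm and an integer $N$ have
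the following properties.
\begin{enumerate}
\item[(a)] For every $f$ satisfying AS.1--AS.2 with $p=2$, it returns a point with
$\lambda[\nabla^2f]<-1$ with probability at most $1/10$.
\item[(b)] If moreover $L\le1$ and $\Delta\le1$, it returns a point within $N$
evaluations and polynomial time with probability at least $9/10$.
\end{enumerate}
Then there are a constant $K$ and a randomized polynomial-time algorithm which, given a
norm of the family and $A\succeq0$, distinguishes $\|A\|_*\le1$ from $\|A\|_*\ge K$.
\end{theorem}

\begin{proof}
We use a function which is concave except on thin, randomly placed shells. Let
$\vartheta$ be a nondecreasing $C^3$ piecewise polynomial with rational coefficients,
equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $m=2^{N+5}$, draw $i$ uniformly
from $\{0,\dots,m-1\}$, and define
\[
\Psi(a)=-a+\sum_{j\ge0}2^{j+1}\vartheta\big(m(2^{-j}a-1)-i\big),\qquad
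f(x)=\gamma\,\Psi(A[x]^2).
\]
If $2^l\le a<2^{l+1}$ with $l\ge0$, the terms with $j<l$ sum to $2^{l+1}-2$ and those with
$j>l$ vanish. Hence $\Psi\ge-2$, while $\Psi(0)=0$.

Put $z=A^{1/2}x$. The $j$-th term is $2^{j+1}\Theta(2^{-j/2}z)$, where
$\Theta(z)=\vartheta(m(\|z\|_2^2-1)-i)$. Its third derivative in $z$ vanishes unless
$2^j<\|z\|_2^2<2^{j+1}$, and has Euclidean norm at most a constant $C$ depending only on
$m$. So $f$ satisfies AS.1--AS.2 with $L\le\gamma C\|A\|_*^{3/2}$ and $\Delta\le2\gamma$. Fix
an integer $K\ge\max[2,C]$ and take $\gamma=1/K$.

Run the algorithm on $f$ within the limits in (b). If $\|A\|_*\le1$, it returns a point
with probability at least $9/10$.

Suppose that $\|A\|_*\ge K$. If $a=A[x]^2\in[2^l,2^{l+1})$ with $l\ge0$, set
$\iota(x)=\lfloor m(2^{-l}a-1)\rfloor$. If $a<1$, set $\iota(x)=-1$. When $\iota(x)\ne i$, the
evaluation at $x$ depends on $i$ only through the sign of $\iota(x)-i$, and
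$\nabla^2f(x)=-2\gamma A$, so that $\lambda[\nabla^2f(x)]\le-2$. Fix the random bits of the
algorithm. Until it produces a point with $\iota(x)=i$, its evaluation points and its
output lie on a binary tree which does not depend on $i$ and has fewer than $2^{N+1}$
nodes. It therefore produces such a point with probability at most $2^{N+1}/m=1/16$. By
(a), it returns a point with probability at most $1/10+1/16<1/3$. Whether a point is
returned thus distinguishes the two cases.
\end{proof}

\begin{corollary}
Unless {\rm NP $\subseteq$ BPP}, no algorithm has properties (a) and (b) for the family
of norms $\|Gs\|_\infty$, where $G$ is a rational matrix of full column rank. Under the
randomized exponential time hypothesis, none has them for the $\ell_{4/3}$ norm.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{hard} with $\delta^2\le1/K$. Let the columns of $G$ be a basis of $V$,
and let $A[s]^2=K|Gs|_I^2$. Then $\|A\|_*=K$ in case (Y) and $\|A\|_*\le1$ in case (N).

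For the $\ell_{4/3}$ norm, $\|BB^T\|_*$ is the square of the norm of $B$ from $\ell_2$ to
$\ell_4$. Under the stated hypothesis, that norm has no polynomial-time constant-factor
approximation \cite[Theorem~2.5]{BBHKSZ12}.
\end{proof}

\section{Discussion}\label{disc-s}

The passage to Euclidean curvature in \cite{GT21} can be avoided for the two
non-smooth norms that motivated that paper, and also for the spectral norm. For
$\ell_\infty$, this is possible only with randomization. Smoothness of the norm is not
the deciding property, since $\ell_1$ and $\ell_\infty$ are tractable while $\ell_{4/3}$ is
conditionally not. What matters is the cost of estimating the size $\|E\|_*$ of a form,
which can be much lower than that of estimating $\lambda[E]$.

Some questions remain. Our sufficient condition concerns all symmetric forms and our
necessary condition only semidefinite ones. We do not know whether
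Theorem~\ref{converse} holds when $L$ is supplied, or whether the logarithm in
Theorem~\ref{complexity-p} is needed for large $p$. Gaussian steps are long, so our
proofs use AS.1 on the whole space. Finally, we have not optimized the constants or
analyzed rounding errors.

\end{document}
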